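# QUASICONVEX PROGRAMMING WITHOUT INTERIOR POINTS: COERCIVITY CONDITIONS AND THEIR EXACT RANGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aussel and Hadjisavvas proved that a coercivity condition on the adjusted normal operator makes a lower semicontinuous quasiconvex function attain its minimum on a convex set whose intersections with closed balls are weakly compact. They assumed radial continuity, sublevel sets with nonempty interior, and a constraint set with dense affine hull. Without any of these three assumptions, we characterize attainment by a condition on the normal operator near a single sphere. Under a qualification of Attouch–Brezis type, weaker than the three assumptions together, only the feasible points of the sphere need be tested, and the original coercivity condition remains sufficient. We also determine exactly the constraint sets for which that condition remains sufficient when radial continuity, the interior assumption, or both are omitted.

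**Key words.** Quasiconvex programming, adjusted sublevel set, normal operator, coercivity, constraint qualification.

**AMS subject classifications.** Primary: 90C26; Secondary: 49J52, 49J40, 26B25, 52A07.

## 1. Introduction

Let $X$ be a real Banach space, $f:X\to\mathbb R\cup\{+\infty\}$ a lower semicontinuous (lsc) quasiconvex function, and $K\subseteq X$ a convex set. Our purpose is to decide, from the normal cones to the sublevel sets of $f$, whether $f$ attains its minimum on $K$. Aussel and Hadjisavvas [5] introduced the normal operator $N^a$ to the adjusted sublevel sets and considered, for $T=N^a$, the coercivity condition

$$
\begin{array}{l}
\exists\, n\in\mathbb N,\ \forall\, x\in (K\cap\operatorname{dom}f)\setminus\overline B(0,n),\ \exists\, y\in K\text{ with }\|y\|<\|x\|\\
\text{and }\langle x^*,x-y\rangle\ge0\text{ for all }x^*\in T(x).
\end{array}\tag{1.1}
$$

Their existence theorem [5, Theorem 4.3] concerns sets $K\subseteq\operatorname{dom}f$ whose intersections with the balls $\overline B(0,n)$ are weakly compact. It derives the existence of a minimizer from (1.1) under three regularity assumptions:

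* **(R)** $f$ is radially continuous on $\operatorname{dom}f$, i.e., continuous on each segment contained in $\operatorname{dom}f$;
* **(I)** $\{f\le\lambda\}$ has nonempty interior for each $\lambda>\inf_Xf$;
* **(D)** the affine hull of $K$ is dense in $X$ (written $K^\perp=\{0\}$ in [5]).

The proof rests on an existence result for quasimonotone variational inequalities [4]. The method was carried over to nonconvex constraints by Aussel and Ye [6], and to moving constraints by Aussel and Cotrina [3] and by Castellani and Giuli [11]; we do not treat these problems here. The continuity of $N^a$ was studied further in [1, 7, 11]. For generalized monotone variational inequalities and equilibrium problems, Daniilidis and Hadjisavvas [13], Bianchi, Hadjisavvas and Schaible [8], and Bianchi and Pini [9] investigated how far coercivity conditions can be weakened. The underlying idea of truncating by a ball is already found in Hartman and Stampacchia [17].

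In infinite dimensions, however, this approach obtains nonzero normals and compact bases of $N^a$ from interior points of sublevel sets; see [5, Lemma 3.6] and [11, Theorem 3]. This excludes, for instance, every function whose domain lies in a translate of the positive cone of $L^2(0,1)$. To our knowledge, it has not been determined to what extent (R), (I) and (D) are needed for the existence theorem itself.

Sections 2 and 3 establish separation properties of $N^a$ that require no interior points. In section 4 we deduce two necessary and sufficient conditions for the existence of a minimizer, both under a weak compactness assumption. The first (Theorem 4.1) involves $N^a$ near one sphere and needs none of (R), (I), (D). The second (Theorem 4.2) involves only points of $K$ and needs a qualification condition. It contains [5, Theorem 4.3].

Section 5 gives the exact range of condition (1.1). For an unbounded convex set $K$ with the above compactness property, (1.1) with $T=N^a$ yields a minimizer for every lsc quasiconvex $f$ that is finite on $K$ and satisfies the assumptions in the left column if and only if $K$ has the property in the right column.

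| Assumptions on $f$ | Property of $K$ |
|---|---|
| (R) and (I) | the affine hull of $K$ is dense in $X$ |
| (R) | the affine hull of $K$ equals $X$ |
| (I) | every closed supporting hyperplane meets $K$ in a bounded set |
| none | the boundary of $K$ contains no unbounded convex set |

## 2. Notation and preliminary results

We write $B(x,r)$ and $\overline B(x,r)$ for open and closed balls. For $A\subseteq X$ we put
$$B(A,r)=\{x:\operatorname{dist}(x,A)<r\},\qquad \overline B(A,r)=\{x:\operatorname{dist}(x,A)\le r\},$$
both sets being empty if $A$ is empty. We also put $\operatorname{cone}A=\bigcup_{t>0}tA$, and denote the boundary and the affine hull of $A$ by $\operatorname{bd}A$ and $\operatorname{aff}A$.

In sections 2–4, $f$ is lsc and quasiconvex, and $K$ is a closed convex set meeting $\operatorname{dom}f$. We do not assume $K\subseteq\operatorname{dom}f$. We set
$$\mu=\inf_Kf\in[-\infty,+\infty[,\qquad K_r=K\cap\overline B(0,r),\qquad \Sigma_r=\{x\in K:\|x\|=r\}.$$
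The letter $\lambda$ always denotes a real number, and $S_\lambda=\{f\le\lambda\}$, $S^<_\lambda=\{f<\lambda\}$. The set $\arg\min f$ refers to minimization over $X$.

**Definition 2.1** ([5]). *For $x\in\operatorname{dom}f\setminus\arg\min f$, let $\rho_x=\operatorname{dist}(x,S^<_{f(x)})$ and*
$$S^a(x)=S_{f(x)}\cap\overline B(S^<_{f(x)},\rho_x).$$
*For $x\in\arg\min f$, let $S^a(x)=S_{f(x)}$. The adjusted normal operator is given on $\operatorname{dom}f$ by*
$$N^a(x)=\{x^*\in X^*:\langle x^*,w-x\rangle\le0,\ \forall\, w\in S^a(x)\}.$$

Replacing $S^a(x)$ by $S_{f(x)}$ or by $S^<_{f(x)}$ defines $N(x)$ and $N^<(x)$, respectively. Thus $N(x)\subseteq N^a(x)\subseteq N^<(x)$.

Besides convex separation and the Eberlein–Šmulian theorem, we use three classical results.

*Brøndsted–Rockafellar theorem* [10], for an indicator function. Let $L\subseteq X$ be closed and convex, and let $w\in L$, $e^*\in X^*$, $\eta>0$ satisfy $\langle e^*,w\rangle\ge\sup_Le^*-\eta$. Then there are $u\in L$ and $u^*\in X^*$ with $\langle u^*,u\rangle=\sup_Lu^*$, $\|u-w\|\le\sqrt\eta$ and $\|u^*-e^*\|\le\sqrt\eta$.

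*Robinson–Ursescu theorem* [18, 19], for the multifunction $y\mapsto P-y$, $y\in P'$. Let $P,P'\subseteq X$ be closed and convex and let $z\in P\cap P'$. If $Y=\operatorname{cone}(P-P')$ is a closed linear subspace, then $P-(P'\cap\overline B(z,1))$ is a neighborhood of $0$ in $Y$.

*Šmulian's theorem* [15, V.6.2]. A bounded closed convex subset of $X$ is weakly compact if every decreasing sequence of its nonempty closed convex subsets has nonempty intersection.

Call a set $L\subseteq\operatorname{dom}f$ *stable* if $S^a(u)\subseteq L$ for all $u\in L$. A functional that attains its supremum over a stable set at $u$ belongs to $N^a(u)$. The nesting property in the next lemma is implicit in the proof of [5, Proposition 2.4]. See [1] for the structure of the family of adjusted sublevel sets, and [14, section 2.2] for normal operators of chains of sets.

**Lemma 2.2.** *i) The sets $S^a(x)$, $x\in\operatorname{dom}f$, are closed, convex, stable and totally ordered by inclusion.*

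*ii) For each $x\in\operatorname{dom}f\setminus\arg\min f$ there is an increasing sequence of closed convex stable sets $L_k$ whose union $A(x)$ satisfies*
$$S^<_{f(x)}\subseteq A(x),\qquad x\notin A(x),\qquad\overline{A(x)}=S^a(x).$$

*Proof.* Every $S_\lambda$ is closed, convex and stable. The same is true of $L=S_\alpha\cap\overline B(S^<_\alpha,t)$ when $t\ge0$ and $S^<_\alpha\neq\emptyset$. Indeed, let $u\in L$. If $f(u)<\alpha$, then $S^a(u)\subseteq S^<_\alpha\subseteq L$. If $f(u)=\alpha$, then $\rho_u\le t$, and again $S^a(u)\subseteq L$.

*i)* It remains to compare $S^a(u)$ and $S^a(x)$. If $f(u)<f(x)$, then $S^a(u)\subseteq S^<_{f(x)}\subseteq S^a(x)$. If $f(u)=f(x)$, either both points lie in $\arg\min f$ and the sets coincide, or the sets are ordered as $\rho_u$ and $\rho_x$ are.

*ii)* Put $\alpha=f(x)$. If $\rho_x=0$, take $L_k=S_{\alpha-1/k}$. Then $A(x)=S^<_\alpha$, and its closure is $S^a(x)$ since $S_\alpha$ is closed.

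If $\rho_x>0$, take $L_k=S_\alpha\cap\overline B(S^<_\alpha,(1-1/k)\rho_x)$. Then $A(x)=S_\alpha\cap B(S^<_\alpha,\rho_x)$ contains $S^<_\alpha$, omits $x$, and lies in $S^a(x)$. Fix $z\in S^<_\alpha$. Since $\operatorname{dist}(\cdot,S^<_\alpha)$ is convex, $(1-t)w+tz\in A(x)$ for all $w\in S^a(x)$ and $t\in\,]0,1]$. Hence $A(x)$ is dense in $S^a(x)$. □

**Lemma 2.3.** *Suppose that $K_r$ meets $\operatorname{dom}f$ and that $K_r\cap S_\lambda$ is weakly compact for every $\lambda$. Then $f$ has a minimizer $x$ on $K_r$ such that either $x\in\arg\min f$ or $A(x)\cap K_r=\emptyset$.*

*Proof.* The sets $K_r\cap S^a(y)$, $y\in K_r\cap\operatorname{dom}f$, form a chain of nonempty weakly compact sets, so they have a common point $x$. Since $S^a(y)\subseteq S_{f(y)}$, this point minimizes $f$ on $K_r$. Suppose that $x\notin\arg\min f$ and $y\in A(x)\cap K_r$. Being a union of stable sets, $A(x)$ is stable. Thus $x\in S^a(y)\subseteq A(x)$, contrary to Lemma 2.2. □

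## 3. Separation properties of the normal operator

We show that if $K_r$ contains no minimizer of $f$ over $K$, then $N^a$ detects this near $\Sigma_r$. The first result requires no regularity. It is similar in spirit to the multidirectional mean value inequality of Clarke and Ledyaev [12], with adjusted normals in place of subgradients. Its compactness assumption is

$$K_r\text{ is weakly compact, or all the sets }S_\lambda\cap\overline B(0,n)\text{ are weakly compact.}\tag{3.1}$$

**Proposition 3.1.** *Let $r>0$ be such that $K_r$ meets $\operatorname{dom}f$ and (3.1) holds. Suppose that $f>\mu$ on $K_r$. Then for every $\varepsilon>0$ there are $u\in B(\Sigma_r,\varepsilon)$ with $\mu<f(u)<+\infty$ and $u^*\in N^a(u)$ such that*
$$\inf_{y\in K_r}\langle u^*,y-u\rangle>0.$$

*Proof.* Let $x$ be given by Lemma 2.3. Since $f(x)>\mu$, there is $z\in K$ with $f(z)<f(x)$. Hence $\|z\|>r$ and $A(x)\cap K_r=\emptyset$.

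Every nonempty closed convex set $L\subseteq S_{f(x)}$ disjoint from $K_r$ is at positive distance from $K_r$. Otherwise there would be $w_j\in L$ and $y_j\in K_r$ with $\|w_j-y_j\|\to0$. Both sequences are bounded, so by (3.1) one of them has a weak cluster point. This is a weak cluster point of both, and it lies in $L\cap K_r$, which is impossible.

Applying this to $S_{f(z)}$ and decreasing $\varepsilon$, we may assume that
$$f>f(z)\ge\mu\quad\text{on }B(K_r,\varepsilon).\tag{3.2}$$
By Lemma 2.2 there is a closed convex stable set $L\subseteq A(x)$ with $z\in L$ and $\operatorname{dist}(x,L)<\varepsilon$. The distance $d$ between $L$ and $K_r$ satisfies $0<d<\varepsilon$. Separating $K_r-L$ from $B(0,d)$, we obtain $e^*\in X^*$ with $\|e^*\|=1$ and
$$\sup_Le^*\le\gamma-d,\qquad\text{where }\gamma=\inf_{K_r}e^*.\tag{3.3}$$

Choose $y_j\in K_r$ and $w_j\in L$ with $\|y_j-w_j\|\to d$. The numbers $\langle e^*,y_j\rangle-\gamma$ and $\gamma-d-\langle e^*,w_j\rangle$ are nonnegative, and their sum is at most $\|y_j-w_j\|-d$. Therefore
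$$\langle e^*,y_j\rangle\to\gamma,\qquad\langle e^*,w_j\rangle\to\gamma-d=\sup_Le^*.\tag{3.4}$$
Since $\|z\|>r$, there is $t_j\in[0,1[$ with $y_j+t_j(z-y_j)\in\Sigma_r$. As $z\in L$, (3.3) gives
$$\gamma\le(1-t_j)\langle e^*,y_j\rangle+t_j(\gamma-d).$$
Thus $t_jd\le\langle e^*,y_j\rangle-\gamma\to0$, and so $\operatorname{dist}(y_j,\Sigma_r)\to0$.

By (3.4) and the Brøndsted–Rockafellar theorem, there are $u_j\in L$ and $u_j^*\in X^*$ with
$$\langle u_j^*,u_j\rangle=\sup_Lu_j^*,\qquad\|u_j-w_j\|\to0,\qquad\|u_j^*-e^*\|\to0.$$
Since $L$ is stable, $u_j\in\operatorname{dom}f$ and $u_j^*\in N^a(u_j)$. Moreover, $\limsup_j\operatorname{dist}(u_j,\Sigma_r)\le d<\varepsilon$, so $f(u_j)>\mu$ for large $j$ by (3.2). Finally, $(u_j)$ is bounded, and (3.3) yields
$$\inf_{y\in K_r}\langle u_j^*,y-u_j\rangle\ge d-\|u_j^*-e^*\|\,(r+\|u_j\|)\longrightarrow d.$$
Any pair $(u_j,u_j^*)$ with $j$ large has the required properties. □

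To obtain a normal at a point of $\Sigma_r$ itself, we use a level set version of the qualification of Attouch and Brezis [2]:

**(Q)** there is a closed linear subspace $Y$ of $X$ such that $\operatorname{cone}(S_\lambda-K)=Y$ for all $\lambda>\mu$.

We say that $f$ is *radially usc on* $\operatorname{dom}f$ if its restriction to every segment contained in $\operatorname{dom}f$ is upper semicontinuous.

**Proposition 3.2.** *Each of the following implies (Q).*

*i) For every $\lambda>\mu$, either $K\cap\operatorname{int}S_\lambda\ne\emptyset$ or $S_\lambda\cap\operatorname{int}K\ne\emptyset$.*

*ii) $f$ is radially usc on $\operatorname{dom}f$, and $\operatorname{cone}(\operatorname{dom}f-K)$ is a closed linear subspace.*

*Moreover, if $K\subseteq\operatorname{dom}f$, then $\operatorname{cone}(\operatorname{dom}f-K)=X$ provided that $\operatorname{aff}K=X$, or that (I) and (D) hold.*

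*Proof.* In case *i)*, $0\in\operatorname{int}(S_\lambda-K)$ for all $\lambda>\mu$, and we take $Y=X$.

In case *ii)*, fix $\lambda>\mu$ and $z\in K$ with $f(z)<\lambda$. Let $w\in\operatorname{dom}f$ and $y\in K$. Since $\operatorname{dom}f$ is convex, for small $t>0$ we have $z+t(w-z)\in S_\lambda$ and $z+t(y-z)\in K$. Hence $t(w-y)\in S_\lambda-K$. This shows that $\operatorname{cone}(S_\lambda-K)=\operatorname{cone}(\operatorname{dom}f-K)$.

If $K\subseteq\operatorname{dom}f$, the convex set $\operatorname{cone}(\operatorname{dom}f-K)$ contains $\operatorname{cone}(K-K)$, the subspace parallel to $\operatorname{aff}K$. It therefore equals $X$ if $\operatorname{aff}K=X$. Under (I) and (D) it has nonempty interior and is dense, so again it equals $X$. □

**Proposition 3.3.** *Assume (Q). Let $r>0$ be such that $K_r$ meets $\operatorname{dom}f$ and $K_r\cap S_\lambda$ is weakly compact for every $\lambda$. If $f>\mu$ on $K_r$, then there are $x\in\Sigma_r\cap\operatorname{dom}f$ and $x^*\in N^a(x)$ such that*
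$$\langle x^*,y-x\rangle\ge r-\|y\|,\qquad\forall\, y\in K.\tag{3.5}$$

We first prove a multiplier lemma by the usual perturbation argument of convex duality. The set $A$ in it need not be closed.

**Lemma 3.4.** *Assume (Q). Let $A$ be a convex set with $S_\lambda\subseteq A\subseteq\operatorname{dom}f$ for some $\lambda>\mu$. Suppose that $\|y\|\ge r$ for all $y\in K\cap A$, and let $x\in K_r\cap\overline A$. Then $\|x\|=r$, and there is $x^*\in X^*$ that satisfies (3.5) and attains its supremum over $\overline A$ at $x$.*

*Proof.* By (Q), $A-K\subseteq Y$. Define $h:Y\to[0,+\infty]$ by
$$h(v)=\inf\{\|y\|:y\in K,\ y+v\in A\}.$$
This function is convex and $h(0)\ge r$. Take $z\in K\cap S_\lambda$. By the Robinson–Ursescu theorem applied to $S_\lambda$ and $K$, we have $h\le\|z\|+1$ on a neighborhood of $0$ in $Y$. Hence $h$ is continuous at $0$ and has a subgradient there, which we extend to an element $x^*$ of $X^*$. For $y\in K$ and $w\in A$,
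$$\|y\|\ge h(w-y)\ge r+\langle x^*,w-y\rangle .$$
By continuity,
$$\langle x^*,y-w\rangle\ge r-\|y\|,\qquad\forall\, y\in K,\ \forall\, w\in\overline A.$$
Taking $y=w=x$ gives $\|x\|\ge r$, hence $\|x\|=r$. Taking $w=x$ gives (3.5). Taking $y=x$ gives $\langle x^*,w-x\rangle\le0$ for all $w\in\overline A$. □

*Proof* (of Proposition 3.3). Let $x$ be given by Lemma 2.3. Since $f(x)>\mu$, we have $x\notin\arg\min f$ and $A(x)\cap K_r=\emptyset$. Also $S_\lambda\subseteq A(x)$ for $\mu<\lambda<f(x)$. Apply Lemma 3.4 to $A=A(x)$, whose closure is $S^a(x)$. □

## 4. Existence of minimizers

Our first criterion assumes nothing on $f$ beyond lower semicontinuity, quasiconvexity and (3.1). The last condition is automatic in reflexive spaces.

**Theorem 4.1.** *Let $f$ be lsc and quasiconvex and let $K$ be closed and convex. Let $r>0$ be such that $K_r$ meets $\operatorname{dom}f$ and (3.1) holds. Then $f$ attains its infimum over $K$ at a point of $K_r$ if and only if*
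$$
\begin{array}{l}
\exists\,\varepsilon>0,\ \forall\, u\in B(\Sigma_r,\varepsilon)\text{ with }\mu<f(u)<+\infty,\ \forall\, u^*\in N^a(u),\\
\exists\, y\in K_r\text{ with }\langle u^*,u-y\rangle\ge0.
\end{array}\tag{4.1}
$$

*Proof.* Suppose that $x_0\in K_r$ and $f(x_0)=\mu$. Whenever $\mu<f(u)<+\infty$, we have $x_0\in S^<_{f(u)}\subseteq S^a(u)$. So (4.1) holds with $y=x_0$. If there is no such $x_0$, then $f>\mu$ on $K_r$, and (4.1) fails by Proposition 3.1. □

Under (Q), points outside $K$ need not be examined, and less compactness suffices.

**Theorem 4.2.** *Let $f$ be lsc and quasiconvex and let $K$ be a closed convex set meeting $\operatorname{dom}f$. Assume that (Q) holds and that all the sets $K_r\cap S_\lambda$ are weakly compact. Then the following are equivalent.*

*i) $f$ attains its minimum on $K$.*

*ii) Condition (1.1) holds with $T=N$.*

*iii) There is $r>0$ such that $K_r$ meets $\operatorname{dom}f$ and*
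$$
\begin{array}{l}
\forall\, x\in\Sigma_r\text{ with }\mu<f(x)<+\infty,\ \forall\, x^*\in N^a(x),\\
\exists\, y\in K\text{ with }\|y\|<r\text{ and }\langle x^*,x-y\rangle\ge0.
\end{array}\tag{4.2}
$$

*A minimizer can be found in $K_n$ in case ii), and in $K_r$ in case iii).*

*Proof.* If $x_0$ minimizes $f$ on $K$, then *ii)* and *iii)* hold with $y=x_0$, for any $n$ and $r$ greater than $\|x_0\|$.

Assume *iii)*. If $f>\mu$ on $K_r$, the pair $(x,x^*)$ of Proposition 3.3 violates (4.2). Hence $f$ takes the value $\mu$ on $K_r$.

Assume *ii)* and fix $\lambda>\mu$. By weak compactness, $K\cap S_\lambda$ has an element $x$ of least norm. Apply Lemma 3.4 with $A=S_\lambda$ and $r=\|x\|$. Since $S_{f(x)}\subseteq S_\lambda$, the functional $x^*$ so obtained belongs to $N(x)$. By (3.5), $\langle x^*,x-y\rangle<0$ for every $y\in K$ with $\|y\|<\|x\|$. Condition (1.1) therefore forces $\|x\|\le n$. Thus the nested weakly compact sets $K_n\cap S_\lambda$, $\lambda>\mu$, are nonempty. Any point of their intersection minimizes $f$ on $K$. □

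One need not know $\mu$ to use (4.1) or (4.2) as a sufficient condition, since omitting the restriction $f>\mu$ only strengthens them. In these two conditions the adjusted sublevel sets are essential.

**Example 4.1.** Let $X=K=\mathbb R$ and $f(x)=\min\{0,2-x\}$. Then (Q) holds and $N(u)=\{0\}$ for all $u\le2$. With $N$ in place of $N^a$, both (4.1) and (4.2) would hold for $r=1$, although $f$ has no minimum.

**Corollary 4.3.** *Let $f$ be lsc, quasiconvex and radially usc on $\operatorname{dom}f$. Let $K$ be a closed convex set meeting $\operatorname{dom}f$, such that $\operatorname{cone}(\operatorname{dom}f-K)$ is a closed linear subspace and all the sets $K_r\cap S_\lambda$ are weakly compact. If (1.1) holds with $T=N^a$, then $f$ attains its minimum on $K$.*

*Proof.* Condition (Q) holds by Proposition 3.2. Since $N\subseteq N^a$, assertion *ii)* of Theorem 4.2 holds. □

By the last part of Proposition 3.2, this corollary contains [5, Theorem 4.3]. It also shows that (I) may be deleted from that theorem when $\operatorname{aff}K=X$, for example when $K$ is the positive cone of $L^p(0,1)$, $1<p<\infty$. Radial continuity is sometimes understood in a stronger sense, as continuity at each point of $\operatorname{dom}f$ along every line of $X$. In that case $\operatorname{cone}(\operatorname{dom}f-K)=X$ automatically, and both (I) and (D) may be deleted.

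The variational inequality used in [5] also remains solvable without interior points.

**Proposition 4.4.** *Under the assumptions of Corollary 4.3, including (1.1) with $T=N^a$, suppose that $\operatorname{cone}(\operatorname{dom}f-K)=X$ and $K\cap\arg\min f=\emptyset$. Then there are a minimizer $x$ of $f$ on $K$ and $x^*\in N^a(x)\setminus\{0\}$ such that $\langle x^*,y-x\rangle\ge0$ for all $y\in K$.*

*Proof.* Let $a$ minimize $f$ on $K$, take $r>\max\{n,\|a\|\}$, and let $x$ be given by Lemma 2.3. Then $x$ minimizes $f$ on $K$, and $A(x)\cap K_r=\emptyset$. Choose $z\in X$ and $\lambda$ with $f(z)<\lambda<f(x)$. Next choose $s\in\,]0,1[$ such that $b=(1-s)z+sa$ satisfies $f(b)<\lambda$.

Let $w\in\operatorname{dom}f$ and $y\in K$. The point $b+s(w-a)=(1-s)z+sw$ lies in $\operatorname{dom}f$. Hence, for small $t>0$,
$$b+t(w-a)\in S_\lambda,\qquad a+t(y-a)\in K_r.$$
It follows that $\operatorname{cone}\big((S_\lambda-b)-(K_r-a)\big)=X$. By the Robinson–Ursescu theorem, $S_\lambda-K_r$ has nonempty interior. So does the larger convex set $A(x)-K_r$, which omits $0$. Separation gives $x^*\ne0$ with
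$$\langle x^*,w\rangle\le\langle x^*,y\rangle,\qquad\forall\, w\in\overline{A(x)}=S^a(x),\ \forall\, y\in K_r.$$
Thus $x^*\in N^a(x)$, and $x$ minimizes $x^*$ on $K_r$.

There is $y_0\in K$ with $\|y_0\|<r$ and $\langle x^*,y_0\rangle\le\langle x^*,x\rangle$: take $y_0=x$ if $\|x\|<r$, and use (1.1) otherwise. Then $\langle x^*,y_0\rangle=\langle x^*,x\rangle$, and $y_0$ is a local, hence global, minimizer of $x^*$ on the convex set $K$. □

## 5. The exact range of the coercivity condition

We now fix the constraint set and let the function vary. For a nonempty convex set $K$, let $\mathcal F(K)$ be the class of lsc quasiconvex functions $f:X\to\mathbb R\cup\{+\infty\}$ with $K\subseteq\operatorname{dom}f$. We call $K$ *admissible* for a subclass of $\mathcal F(K)$ if every function of that subclass satisfying (1.1) with $T=N^a$ attains its minimum on $K$. Condition (1.1) is vacuous for bounded sets, so we consider unbounded ones. A supporting hyperplane of $K$ is allowed to contain $K$.

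**Theorem 5.1.** *Let $K$ be an unbounded convex subset of $X$. For each of the following subclasses of $\mathcal F(K)$, the set $K$ is admissible if and only if all the sets $K_n$ are weakly compact and the stated condition holds.*

*i) Functions that are finite and continuous on $X$: no further condition.*

*ii) Functions satisfying (R) and (I): $\operatorname{aff}K$ is dense in $X$.*

*iii) Functions satisfying (R): $\operatorname{aff}K=X$.*

*iv) Functions satisfying (I): $K\cap H$ is bounded for every closed supporting hyperplane $H$ of $K$.*

*v) All functions of $\mathcal F(K)$: $\operatorname{bd}K$ contains no unbounded convex set.*

The proof needs two lemmas. The first turns a failure of the qualification along an unbounded set into a counterexample. It exploits the familiar infinite slope of $-\sqrt t$ at $0$.

**Lemma 5.2.** *Let $K$ and $E$ be closed convex sets such that $M=K\cap E$ is unbounded and $\operatorname{cone}(K-E)\ne X$. Then there is a lsc convex function $g:X\to\mathbb R\cup\{+\infty\}$ with the following properties.*

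*i) $K\cap\operatorname{dom}g=M$ and $\inf_Kg=-\infty$.*

*ii) $\langle x^*,x-y\rangle\ge0$ for all $x,y\in M$ and all $x^*\in N^<(x)$, the operator being that of $g$.*

*iii) If $\operatorname{int}E\ne\emptyset$, every sublevel set of $g$ has nonempty interior.*

*Proof.* Choose $e\notin\operatorname{cone}(K-E)$. By the uniform boundedness principle there is $\varphi\in X^*$ with $\inf_M\varphi=-\infty$. Define
$$g(x)=\inf\{\varphi(x-te)-\sqrt t\ :\ t\in[0,1],\ x-te\in E\},$$
with $\inf\emptyset=+\infty$. The minimized function is continuous and jointly convex in $(x,t)$, and the constraints define a closed convex set. So $g$ is convex. By compactness of $[0,1]$, it is lsc and never equals $-\infty$. Taking $t=0$ shows that $g\le\varphi$ on $E$.

*i)* If $x\in K$ and $x-te\in E$ with $t>0$, then $e\in\operatorname{cone}(K-E)$, which is excluded. So only $t=0$ can be feasible at points of $K$. Thus $K\cap\operatorname{dom}g=M$ and $g=\varphi$ on $M$.

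*ii)* Fix $c>|\varphi(y-x)|$. For small $s>0$, put $w_s=x+s(y-x)+c^2s^2e$. Using $t=c^2s^2$, we find
$$g(w_s)\le\varphi(x)+s\varphi(y-x)-cs<g(x).$$
Hence $\langle x^*,y-x+c^2se\rangle\le0$. Now let $s\to0$.

*iii)* For every $\lambda$, the open set $\{\varphi<\lambda\}$ meets $E$, and therefore meets its dense subset $\operatorname{int}E$. On the intersection, $g<\lambda$. □

The second lemma produces such a set $E$ inside $K$. The main case is that of a set $K$ with no interior points and no half-lines.

**Lemma 5.3.** *Let $K$ be a convex set such that all $K_n$ are weakly compact. If $\operatorname{bd}K$ contains an unbounded convex set, then there is an unbounded closed convex set $M\subseteq K$ with $\operatorname{cone}(K-M)\ne X$.*

*Proof.* The set $K$ is closed. Suppose first that $\operatorname{int}K\ne\emptyset$. Separating the given unbounded convex set from $\operatorname{int}K$, we obtain a closed supporting hyperplane $H$ containing it. Then $M=K\cap H$ is suitable.

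Now let $\operatorname{int}K=\emptyset$. After a translation, $0\in K$. Write $\sigma(e^*)=\sup_Ke^*$. We claim that for every nonempty finite set $F\subseteq K$ and every $\varepsilon>0$ there is $e^*\in X^*$ with
$$\|e^*\|=1,\qquad\sigma(e^*)-\langle e^*,v\rangle<\varepsilon\quad\text{for all }v\in F.\tag{5.1}$$
Indeed, the barycenter $b$ of $F$ is not interior to $K$, so there is $p\notin K$ with $\|p-b\|<\varepsilon/|F|$. Separation gives a unit functional $e^*$ with $\sigma(e^*)\le\langle e^*,p\rangle$. The nonnegative numbers $\sigma(e^*)-\langle e^*,v\rangle$, $v\in F$, have sum $|F|\,(\sigma(e^*)-\langle e^*,b\rangle)<\varepsilon$. This proves the claim.

Take $p_m\in K\setminus\{0\}$ with $\|p_m\|\to\infty$, and put $q_m=p_m/\|p_m\|$. For each $t>0$ we have $tq_m\in K$ for large $m$. Passing to a subsequence, we may assume that $q_m$ converges weakly to some $q$. Then $tq\in K$ for all $t\ge0$.

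Suppose that $q\ne0$, and let $M=\{tq:t\ge0\}$. For $y\in K$ and $t\ge1$ we have $y-tq=t(y/t-q)$ with $y/t\in K$. Hence $\operatorname{cone}(K-M)=\operatorname{cone}(K-[0,q])$. By (5.1) with $F=\{0,q\}$, for each $\varepsilon>0$ some unit functional is less than $\varepsilon$ on $K-[0,q]$. So this set is not a neighborhood of $0$, and by the Robinson–Ursescu theorem its cone is not $X$.

Suppose that $q=0$. Starting from $x_0=0$, we construct $x_k\in K$ with $\|x_k\|=k$ and unit functionals $e_j^*$ such that
$$\sigma(e_j^*)-\langle e_j^*,x_k\rangle<1/j\qquad\text{for all }j\ge1,\ k\ge0.\tag{5.2}$$
Assume that $x_0,\dots,x_{k-1}$ and $e_1^*,\dots,e_{k-1}^*$ have been chosen and satisfy these inequalities. Take $e_k^*$ from (5.1) with $F=\{x_0,\dots,x_{k-1}\}$ and $\varepsilon=1/k$. The set
$$U=\{v\in X:\sigma(e_j^*)-\langle e_j^*,v\rangle<1/j,\ j=1,\dots,k\}$$
is weakly open and contains $x_0=0$. Since $kq_m\to0$ weakly, we may take $x_k=kq_m\in K\cap U$ with $m$ large. This completes the induction.

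Let $M$ be the closed convex hull of the points $x_k$. It is an unbounded subset of $K$, and (5.2) gives $e_j^*\le1/j$ on $K-M$ for every $j$. Thus $K-M$ is not a neighborhood of $0$, and the Robinson–Ursescu theorem gives $\operatorname{cone}(K-M)\ne X$. □

*Proof* (of Theorem 5.1). *Sufficiency.* Let all $K_n$ be weakly compact, so that $K$ is closed. Suppose that a function $f$ of the class under consideration satisfies (1.1) with $T=N^a$ and has no minimizer on $K$. Then $K\cap S_\lambda$ is unbounded for every $\lambda>\mu$, since otherwise it would be a nonempty weakly compact set on which the weakly lsc function $f$ attains the value $\mu$. As $N\subseteq N^a$, Theorem 4.2 gives a contradiction once (Q) is verified. We use Proposition 3.2.

In case *i)*, $K$ meets the open set $S^<_\lambda$ for every $\lambda>\mu$. Cases *ii)* and *iii)* are covered by Proposition 3.2 *ii)* and the last assertion of that proposition. In case *iv)*, if $K\cap\operatorname{int}S_\lambda$ were empty for some $\lambda>\mu$, a closed hyperplane would separate $K$ from $S_\lambda$. It would support $K$ and contain the unbounded set $K\cap S_\lambda$, which is excluded. In case *v)*, for $\lambda>\mu$ the unbounded convex set $K\cap S_\lambda$ does not lie in $\operatorname{bd}K$, so it meets $\operatorname{int}K$. Thus (Q) holds in every case.

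*Necessity of weak compactness.* The argument is a standard one. A Lipschitz convex function on $X$ that tends to $+\infty$ as $\|x\|\to\infty$ belongs to all five classes. It satisfies (1.1) with any fixed $y\in K$, since $f(y)<f(x)$ for large $\|x\|$.

If there is $p\in\overline K\setminus K$, then $\|\cdot-p\|$ is such a function with no minimizer on $K$. If $K$ is closed and some $K_n$ is not weakly compact, Šmulian's theorem gives a decreasing sequence of nonempty closed convex sets $C_k\subseteq K_n$ with empty intersection. The function
$$f(x)=\sum_{k\ge1}2^{-k}\operatorname{dist}(x,C_k)$$
is convex, Lipschitz and everywhere positive, and $f(x)\ge\|x\|-n$. Since $f\le2n\,2^{-k}$ on $C_k$, its infimum over $K$ is $0$ and is not attained.

*Necessity of the geometric conditions.* Assume that all $K_n$ are weakly compact and that the condition in question fails.

In case *ii)*, $K$ lies in a closed hyperplane; let $E$ be a closed half-space bounded by it. In case *iii)*, let $E=K$. In both cases Lemma 5.2 applies with $M=K$. The function $g$ belongs to $\mathcal F(K)$. It satisfies (R), because a finite lsc convex function on a segment is continuous, and in case *ii)* it satisfies (I). Since $N^a\subseteq N^<$, it satisfies (1.1) with any fixed $y\in K$. But $\inf_Kg=-\infty$.

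In case *iv)*, take a closed supporting hyperplane $H$ with $K\cap H$ unbounded, and let $E$ be a closed half-space bounded by $H$ whose interior misses $K$. In case *v)*, let $E$ be the set given by Lemma 5.3. Again Lemma 5.2 applies. Put $f=\arctan\circ\, g$, with $\arctan(+\infty)=\pi/2$. This function is finite, lsc and quasiconvex, and in case *iv)* it satisfies (I). Its infimum over $K$ is $-\pi/2$ and is not attained.

Fix $y\in M=K\cap E$. If $x\in M$, the strict sublevel sets of $f$ and $g$ at $x$ coincide, and Lemma 5.2 *ii)* applies. If $x\in K\setminus M$, then $f(y)<\pi/2=f(x)$. In both situations $\langle x^*,x-y\rangle\ge0$ for all $x^*\in N^<(x)$. Hence $f$ satisfies (1.1) with $T=N^a$, and $K$ is not admissible. □

In finite dimensions, the condition in *v)* says that $K$ has no boundary ray, a property familiar from the work of Gale and Klee [16]. In Hilbert space, every conceivable pattern of dependence on (R) and (I) occurs.

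**Example 5.1.** The positive cone of $\ell^2$ satisfies the condition in *iii)* but not that in *iv)*. For this set, (I) can be omitted and (R) cannot.

Next let $X=\ell^2\times\mathbb R$, and let $K$ be the epigraph of one of the functions
$$\psi_1(x)=\sum_{k\ge1}k^2x_k^2,\qquad\psi_2(x)=\sum_{k\ge1}\big(x_k^2-2^{-k}\log x_k\big),\qquad\psi_3(x)=\|x\|^2,$$
where $-\log t=+\infty$ for $t\le0$. Each $\psi_i$ is lsc and strictly convex on its domain.

Suppose that a nonzero functional $(x,t)\mapsto\langle\xi,x\rangle-at$ attains its supremum over $K$. Then $a\ge0$. A point of $\operatorname{dom}\psi_i$ stays in that domain under small changes of any one coordinate, so $a=0$ would force $\xi=0$. Hence $a>0$, and the maximizer is unique by strict convexity. The condition in *iv)* therefore holds in all three cases.

For $\psi_1$ we have $\operatorname{aff}K\ne X$, so (R) can be omitted and (I) cannot. The domain of $\psi_2$ lies in $\ell^2_+$ and contains $(1/k)_k+\ell^2_+$, so $\operatorname{int}K=\emptyset$ and $\operatorname{aff}K=X$. Here either assumption can be omitted, but not both. For $\psi_3$, the boundary of $K$ contains no nondegenerate segment, and both assumptions can be omitted.
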